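# On Hiding a Quadratic Utility Function Behind Random Step Sizes: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *eavesdropper* records the iterates of a gradient method that maximizes a quadratic utility function of $n$ variables. The main theorem of Farokhi, Shames, Rabbat and Johansson states that, if each agent draws its own step sizes from a finite set, uncountably many utility functions fit the record at all times. As printed, this theorem is false, so it cannot be proved at that strength. Almost surely, only finitely many candidates survive $n+1$ measurements, and for $n\ge2$ they are all multiples of the true one. The theorem becomes true when the finite set is replaced by an interval, and we prove that version by a single rescaling. Continuity then gives the stronger conclusion that all nearby utility functions fit the record. Constrained problems are treated as well.

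## 1. Introduction

Processors that solve an optimization problem together must exchange their iterates, and these carry information about the objective. Farokhi, Shames, Rabbat and Johansson [1] proposed to protect a quadratic objective by giving every agent secret random step sizes. The proposal rests on their Theorem 3 and its constrained counterpart, Theorem 5. Both assert that the set of objectives consistent with the observations is always uncountable.

Their proof is a count: each iteration adds $n$ equations and $n$ unknown step sizes. The count treats the step sizes as free real variables, whereas the model confines them to a finite set. We therefore ask: *for which sets of step sizes does the conclusion hold, and how little is needed to prove it?*

For a finite set, the conclusion almost surely fails from measurement $n+1$ onward (Theorem 1), and the objective is revealed up to scale (Theorem 2). For an interval, it holds because multiplying the objective by $\gamma$ and dividing the step sizes by $\gamma$ changes no iterate (Theorem 3). This proof needs no linear system, dimension count or independence assumption. Since an uncertain scale is no real protection, Theorem 3 also shows that the objective can be perturbed in every direction.

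Several of the ideas have been used before. Gao, Wang and Nedić [2] obtain privacy for a different algorithm by absorbing a change of gradient into the weights and step sizes, which is also the mechanism of Theorem 3. Wang and Poor [3] bound an adversary's estimation error when step sizes are uniform on an interval. The rank-one perturbation in Theorem 1 is that of Halikias and Townsend [4, Lemma 2.4]. Deducing almost sure identifiability from one good instance is standard; see [5, Theorem 25] and [6]. Our instance uses the tridiagonal device familiar from lower bounds for first-order methods [7]. The identity behind Theorem 2 is the symmetry condition for multiple secant equations [8]. We know of no earlier correction of [1], and no result of these papers is assumed below.

Section 2 recalls the model. Section 3 treats unconstrained problems, and a reader interested only in the repaired theorem can go from Lemma 1 directly to Section 3.2. Section 4 adds constraints, and Section 5 concludes.

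### 1.1. Notation

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices and $\mathcal S^n_+$ for the open subset of positive definite ones. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. For $\mathcal A\subset(0,\infty)$, the set $\mathcal A_d^{n\times n}$ consists of the diagonal matrices with diagonal entries in $\mathcal A$. Densities refer to Lebesgue measure. We use freely that the zero set of a nonzero real polynomial has measure zero.

## 2. Problem Formulation

The problem to be solved is
$$
\max_{x\in\mathbb R^n}\ -\tfrac12x^\top Qx-q^\top x,\qquad Q\in\mathcal S^n_+,\quad q\in\mathbb R^n,
$$
possibly subject to $Cx\le d$. Let $\theta\in\Theta$ collect the secret parameters, and let $g_\theta$ be the negative gradient of the function being maximized. Sections 3 and 4 specify both. Agent $i$ updates coordinate $i$ with step size $\alpha_i[t]\in\mathcal A$, so that
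$$
x[t+1]=x[t]-A[t]g[t],\qquad g[t]=g_\theta(x[t]),\qquad A[t]=\operatorname{diag}(\alpha_1[t],\dots,\alpha_n[t]).\tag{1}
$$
The eavesdropper forms the measurements $y[t]=x[t]-x[t+1]=A[t]g[t]$. The parameters consistent with the first $k+1$ measurements make up the set
$$
\mathcal M[k]=\big\{\theta'\in\Theta \;\big|\; \forall t\le k\ \ \exists A'[t]\in\mathcal A_d^{n\times n}:\ y[t]=A'[t]\,g_{\theta'}(x[t])\big\}.
$$

**Problem 1.** For which sets $\mathcal A$ and horizons $k$ can $\theta$ be found, up to a positive factor, from $x[0],\dots,x[k+1]$?

The following assumption is in force throughout. The random model of [1] satisfies it.

**Assumption 1.** The pair $(\theta,x[0])$ has a density and is independent of the sequence of step sizes.

The statement under examination is the following.

**Claim** ([1, Theorems 3 and 5]). *If the $\alpha_i[t]$ are independent and uniform on a finite set $\mathcal A$, then $\mathcal M[k]$ is uncountable for every $k\ge0$.*

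## 3. Unconstrained Case

Here $\theta=(Q,q)$, $\Theta=\mathcal S^n_+\times\mathbb R^n$ and $g_\theta(x)=Qx+q$. By (1),
$$
g[t+1]=(I-QA[t])\,g[t].\tag{2}
$$
Once the step sizes are fixed, $g[t]$ and $y[t]$ are therefore polynomials in $(Q,g[0])\in\mathcal S^n\times\mathbb R^n$. This pair has a density, because for given $Q$ and $x[0]$ the vector $g[0]$ is a translate of $q$.

**Lemma 1.** *Almost surely,*

*(a) no entry of any $g[t]$ is zero;*

*(b) $y[0],\dots,y[n-1]$ are linearly independent, so that an affine map on $\mathbb R^n$ is determined by its values at $x[0],\dots,x[n]$.*

*Proof.* Condition on the step sizes. It suffices to show that each polynomial concerned is nonzero at one point of $\mathcal S^n\times\mathbb R^n$, where $Q$ need not be positive definite.

For (a), take $Q=0$ and $g[0]=(1,\dots,1)^\top$. Then $g[t]=g[0]$ for all $t$.

For (b), take $g[0]=e_1$, with $Q_{ij}=1$ if $|i-j|=1$ and $Q_{ij}=0$ otherwise. By (2) and induction, for $t<n$ the last nonzero entry of $g[t]$, and hence of $y[t]$, is in position $t+1$. The matrix with columns $y[0],\dots,y[n-1]$ is thus triangular with nonzero determinant. ∎

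### 3.1. Step Sizes from a Finite Set

The next theorem shows exactly where the Claim fails.

**Theorem 1.** *Let $\mathcal A$ have $s<\infty$ elements. If $k<n$, then $\mathcal M[k]$ is uncountable. If $k\ge n$, then almost surely $\mathcal M[k]$ has at most $s^{n(n+1)}$ elements.*

*Proof.* If $k<n$, choose $v\ne0$ orthogonal to $x[t]-x[0]$ for $1\le t\le k$. For every $c\ge0$, the parameter
$$
\big(Q+cvv^\top,\ q-cvv^\top x[0]\big)\in\Theta\tag{3}
$$
has the same gradients as $\theta$ at $x[0],\dots,x[k]$, so it lies in $\mathcal M[k]$.

If $k\ge n$, then by Lemma 1(b) each $\theta'\in\mathcal M[k]$ is determined by the values $g_{\theta'}(x[t])=A'[t]^{-1}y[t]$ for $0\le t\le n$. There are $s^{n(n+1)}$ choices of $A'[0],\dots,A'[n]$. ∎

For example, take $n=1$, $\mathcal A=\{\frac14,\frac12\}$, $\theta=(1,0)$ and $x[0]=1$, with step sizes $\frac12$ and then $\frac14$. Consistency means $Q'+q'\in\{1,2\}$ and $\frac12Q'+q'\in\{\frac14,\frac12\}$, so $\mathcal M[1]$ has four elements.

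**Remark 1.** Some displays in [1] allow $Q'\in\mathbb R^{n\times n}$. This does not rescue the Claim, since the bound in Theorem 1 does not use the symmetry of $Q'$. Nor does the further assumption in [1] that $x[0],\dots,x[n-1]$ are linearly independent. That assumption holds almost surely, as one sees by adding $x[0]=e_n$ to the instance in Lemma 1(b).

We now identify the surviving candidates. For a sequence of vectors $w=(w[t])_t$, put
$$
\rho_t(w)=y[t]^\top\big(w[t+1]-w[t+2]\big)-y[t+1]^\top\big(w[t]-w[t+1]\big).
$$
This expression is linear in $w$. If $w[\tau]=Q'x[\tau]+q'$ for $\tau=t,t+1,t+2$, with $Q'$ symmetric, then
$$
\rho_t(w)=y[t]^\top Q'y[t+1]-y[t+1]^\top Q'y[t]=0.\tag{4}
$$
Given matrices $R[t]$, we write $Rg$ for the sequence $(R[t]g[t])_t$.

**Lemma 2.** *Fix the step sizes and diagonal matrices $R[t],R[t+1],R[t+2]$. If $\rho_t(Rg)$ is the zero polynomial in $(Q,g[0])$, then these three matrices equal the same multiple of $I$.*

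*Proof.* For $Q$ near $0$, the map $g[0]\mapsto g[t]$ is invertible. So $\rho_t(Rg)$ is also the zero polynomial in $(Q,g[t])$, and we may take $t=0$.

Put $u=A[0]g[0]$, which is an arbitrary vector. By (2), the part of $\rho_0(Rg)$ of degree two in $Q$ is
$$
(Qu)^\top A[1]\big(R[1]Qu-QR[2]u\big).
$$
Take $u=e_j$, and let $Q$ be the permutation matrix that exchanges $i$ and $j$ (the identity if $i=j$). This gives $\alpha_i[1](R_{ii}[1]-R_{jj}[2])=0$ for all $i,j$. Hence $R[1]=R[2]=\gamma I$ for some $\gamma$.

At $Q=0$ we now have $\rho_0(Rg)=g[0]^\top A[1](\gamma I-R[0])g[0]$, so $R[0]=\gamma I$ as well. ∎

**Theorem 2.** *Let $\mathcal A$ be finite and $k\ge\max\{n,2\}$. Almost surely,*
$$
\mathcal M[k]=\{\gamma\theta\mid \gamma>0,\ \alpha_i[t]/\gamma\in\mathcal A\text{ for all } i \text{ and all } t\le k\}.
$$
*In particular, $\mathcal M[k]=\{\theta\}$ once both $\min\mathcal A$ and $\max\mathcal A$ have been drawn.*

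*Proof.* Condition on the step sizes. If $\theta'\in\mathcal M[k]$, then $g_{\theta'}(x[t])=R[t]g[t]$ for $t\le k$, where $R[t]=A'[t]^{-1}A[t]$. By (4), $\rho_t(Rg)=0$ for $t\le k-2$.

Only finitely many sequences $R[0],\dots,R[k]$ are possible. Almost surely, therefore, each of the polynomials $\rho_t(Rg)$ that vanishes at the realized $(Q,g[0])$ is the zero polynomial. Applying Lemma 2 to overlapping triples gives $R[0]=\dots=R[k]=\gamma I$. Thus $A'[t]=A[t]/\gamma$, and $\theta'=\gamma\theta$ by Lemma 1(b). The reverse inclusion follows by taking $A'[t]=A[t]/\gamma$.

Finally, $(\min\mathcal A)/\gamma\in\mathcal A$ forces $\gamma\le1$, and $(\max\mathcal A)/\gamma\in\mathcal A$ forces $\gamma\ge1$. ∎

**Remark 2.** Theorems 1 and 2 of [1] concern a step size shared by all agents. They assert uniqueness from a horizon near $n/2$, which under their hypotheses is at most $n-1$. The family (3) changes no step size, so it refutes both. Assumption 1 permits shared and constant step sizes, so for $n\ge2$ our Theorem 2 shows that the correct horizon for uniqueness up to scale is $k=n$.

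### 3.2. Step Sizes from an Interval

We come to the repaired Claim. Its hypothesis holds almost surely when the step sizes are uniform on an interval of positive length.

**Theorem 3.** *Suppose that every $\alpha_i[t]$ lies in the interior of $\mathcal A$. Then $\mathcal M[k]$ is uncountable for every $k\ge0$. Almost surely, every $\mathcal M[k]$ contains a neighbourhood of $\theta$.*

*Proof.* We have $y[t]=(A[t]/\gamma)\,g_{\gamma\theta}(x[t])$. For all $\gamma$ near $1$, the finitely many numbers $\alpha_i[t]/\gamma$ with $t\le k$ lie in $\mathcal A$, so $\gamma\theta\in\mathcal M[k]$. This proves the first assertion.

For the second, consider
$$
\alpha_i'[t]=\frac{y_i[t]}{\big(g_{\theta'}(x[t])\big)_i},\qquad 1\le i\le n,\quad 0\le t\le k.\tag{5}
$$
By Lemma 1(a), these finitely many functions of $\theta'$ are continuous at $\theta$, where they equal $\alpha_i[t]$. They therefore lie in $\mathcal A$ for all $\theta'$ near $\theta$, and every such $\theta'$ belongs to $\mathcal M[k]$. ∎

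Cardinality alone does not show that a Bayesian eavesdropper fails, so we prove this separately.

**Corollary 1.** *Let the step sizes be independent and uniform on an interval of positive length. For any measurable estimator $\hat\theta$ based on $x[0],\dots,x[k+1]$, the probability that $\theta$ is a multiple of $\hat\theta$ is zero.*

*Proof.* Given $\theta,x[0],y[0],\dots,y[t-1]$, the vector $g[t]$ is fixed and almost surely has no zero entry. So $y[t]=A[t]g[t]$ has a conditional density, and by induction $(\theta,x[0],y[0],\dots,y[k])$ has a joint density. For fixed observations, success confines $\theta$ to a line in a space of dimension at least two. By Fubini's theorem, success has probability zero. ∎

**Remark 3.** The repair costs no accuracy. Let $L$ be the largest eigenvalue of $Q$, and let $\mathcal A=[a_1,a_2]$ with $0<a_1<a_2<2/L$. Step $t$ raises the utility by
$$
g[t]^\top y[t]-\tfrac12y[t]^\top Qy[t]\ \ge\ a_1\big(1-\tfrac12La_2\big)\|g[t]\|^2 .
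$$
The utility is bounded above, so $g[t]\to0$ and $x[t]\to-Q^{-1}q$.

## 4. Constrained Case

As in [1], the constraints are public and enter through a logarithmic barrier with secret weight $\lambda\in\Lambda\subset[0,\infty)$. Thus $\theta=(Q,q,\lambda)$, $\Theta=\mathcal S^n_+\times\mathbb R^n\times\Lambda$ and
$$
g_\theta(x)=Qx+q+\lambda b(x),\qquad b(x)=\sum_{j=1}^m\frac{C_j^\top}{d_j-C_jx}.
$$
Here $m\ge1$, the rows $C_j$ of $C$ are nonzero, and $x[0]\in\mathcal X=\{x\mid Cx<d\}$. We also write $b$ for the sequence $b[t]=b(x[t])$. We read (1) as an algebraic recursion, so our almost sure statements apply in particular to runs that stay in $\mathcal X$.

Fix the step sizes and put $z=(Q,g[0],x[0],\lambda)$, which again has a density. At a point with $g[0]=0$, $\lambda=0$ and $x[0]\in\mathcal X$, the trajectory is stationary, so no denominator $d_j-C_jx[t]$ vanishes. By induction, all $x[t]$, $g[t]$ and $b[t]$ are rational functions of $z$ defined near that point. They are therefore almost surely defined, and we may set $\lambda=0$ in them, which returns the iteration of Section 3.

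A rational function whose restriction to $\lambda=0$ is nonzero is itself nonzero. Hence *Lemma 1 also holds in the constrained case*. For finite $\mathcal A$ we need one more fact, which is proved in Appendix A.

**Lemma 3.** *Fix the step sizes and set $\lambda=0$. For almost every $(Q,g[0])$, the rational functions $\rho_0(b),\rho_1(b),\dots$ of $x[0]$ are linearly independent over $\mathbb R$.*

**Theorem 4.** *Let $\mathcal A$ have $s<\infty$ elements. If $k<n$, then $\mathcal M[k]$ is uncountable. If $k\ge\max\{n,3\}$, then almost surely $\mathcal M[k]$ consists of at most $s$ positive multiples of $\theta$.*

*Proof.* For $k<n$, use (3) and keep $\lambda$ unchanged.

Now let $k\ge\max\{n,3\}$ and condition on the step sizes. Given $\theta'\in\mathcal M[k]$, put $R[t]=A'[t]^{-1}A[t]$, so that $R[t]g[t]=Q'x[t]+q'+\lambda'b[t]$. By (4),
$$
\rho_t(Rg)=\lambda'\rho_t(b),\qquad t\le k-2.\tag{6}
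$$
Eliminating $\lambda'$ gives
$$
\rho_t(Rg)\,\rho_{t+1}(b)=\rho_{t+1}(Rg)\,\rho_t(b),\qquad t\le k-3.\tag{7}
$$
There are finitely many possible sequences $R$. Almost surely, any of them that satisfies (7) at the realized $z$ satisfies it identically in $z$.

Set $\lambda=0$ in these identities. The factors $\rho_t(Rg)$ then depend only on $(Q,g[0])$. By Lemma 3, they vanish almost everywhere, and hence identically, for all $t\le k-2$. Lemma 2 gives $R[0]=\dots=R[k]=\gamma I$, where $\gamma=\alpha_1[0]/\alpha_1'[0]$ has at most $s$ possible values.

Return to the realized $z$. By (4), $\rho_0(g)=\lambda\rho_0(b)$, so (6) gives $(\lambda'-\gamma\lambda)\rho_0(b)=0$. By Lemma 3, $\rho_0(b)$ is a nonzero rational function, so it is almost surely nonzero. Thus $\lambda'=\gamma\lambda$. It follows that $Q'x[t]+q'=\gamma(Qx[t]+q)$ for $t\le n$, and Lemma 1(b) yields $\theta'=\gamma\theta$. ∎

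This refutes Theorem 5 of [1]. As in Remark 2, the family (3) also refutes Theorem 4 of [1]. The repaired impossibility result needs neither Lemma 2 nor Lemma 3.

**Theorem 5.** *Suppose that every $\alpha_i[t]$ lies in the interior of $\mathcal A$. Almost surely, for every $k\ge0$, the set $\mathcal M[k]$ contains all $\theta'\in\Theta$ sufficiently near $\theta$, and so is uncountable.*

*Proof.* The vector $g_{\theta'}(x[t])$ is still continuous in $\theta'$, and Lemma 1(a) still holds. So the ratios (5) lie in $\mathcal A$ for all $\theta'$ near $\theta$. ∎

Corollary 1 carries over with the same proof.

## 5. Conclusions

Agent-dependent random step sizes prevent exact reconstruction at every finite horizon when they are drawn from an interval, because a small change of the objective can be absorbed into them. Step sizes from a finite set, as in [1], cannot absorb such a change. For $n\ge3$, with or without constraints, they almost surely reveal the objective up to scale after exactly $n+1$ measurements.

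These results concern exact observations and exact recovery. We have not bounded the computational cost of reconstruction for a finite set, or the rate at which the neighbourhood in Theorem 3 may shrink as $k$ grows. Both would matter in practice.

## Appendix A. Independence of the Barrier Terms

*Proof of Lemma 3.* Choose $v$ with $C_jv\neq0$ for all $j$. Multiplying a pair $(C_j,d_j)$ by a nonzero number does not change the function $b$, so we may assume $C_jv=1$ for all $j$.

At $\lambda=0$, the vectors $y[\tau]$ depend only on $(Q,g[0])$. On the line $x[0]=\xi v$, we therefore have
$$
b[\tau]=\sum_{j=1}^m\frac{C_j^\top}{p_{j,\tau}-\xi},\qquad p_{j,\tau}=d_j+C_j\big(y[0]+\dots+y[\tau-1]\big).
$$
Fix $t\ge0$. We need three facts about polynomials in $(Q,g[0])$.

1. If $\tau<t+2$, then $p_{j,\tau}\ne p_{1,t+2}$. Indeed, put $Q=cI$. The first polynomial has degree at most $t$ in $c$. In the second, $c^{t+1}$ has the nonzero coefficient $\pm C_1A[t+1]\cdots A[0]g[0]$.
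2. If $p_{j,t+2}=p_{1,t+2}$, then $(C_j,d_j)=(C_1,d_1)$. Indeed, at $Q=0$ we have $p_{j,t+2}=d_j+C_j(A[0]+\dots+A[t+1])g[0]$, and the matrix in parentheses is invertible.
3. The polynomial $C_1y[t]$ is nonzero, since it equals $C_1A[t]g[0]$ at $Q=0$.

For almost every $(Q,g[0])$, these three statements hold for the values of the polynomials, for all $t$ simultaneously. The terms of $\rho_t(b)$ that are singular at $\xi=p_{1,t+2}$ then add up to
$$
-\frac{\mu\,C_1y[t]}{p_{1,t+2}-\xi},
$$
where $\mu\ge1$ counts the indices $j$ with $(C_j,d_j)=(C_1,d_1)$. So $\rho_t(b)$ has a pole there. The functions $\rho_0(b),\dots,\rho_{t-1}(b)$ involve only $b[\tau]$ with $\tau<t+2$, so they have no pole there.

Each function in the sequence thus has a pole that its predecessors lack, which proves linear independence. ∎
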